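# A Sharp Threshold for Group Testing with Pretenders

Claude

*Autonomous unpublished manuscript*

***Abstract*—In nonadaptive group testing with pretenders, $t$ of $n$ items are defective, and each of $\tau$ other unknown items turns a test containing it positive with probability $p$. Mazumdar and Mohajer gave a bound of about $(3/\epsilon)(t+p\tau)\ln n$ tests for recovering every defective set up to an $\epsilon$ fraction. We determine the optimal number of tests, with its leading constant, when $p\tau\gg t\gg\ln^2 n$, $\tau\ll n/\ln^2 n$, $\epsilon\in(0,1)$ is fixed and $p$ is bounded away from 1. The threshold does not depend on $\epsilon$, and as $p\to0$ it is asymptotic to $p\tau\ln(n/t)/\ln^2 2$. The converse covers all matrices and decoders. For the same $\epsilon$ and $p$, and any $t,\tau$ with $n/t$ large, the optimal order is $(t+p\tau)\ln(n/t)$, even if the defective set is random.**

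## I. Introduction

Nonadaptive group testing locates $t$ defectives among $n$ items by testing pools that are all chosen in advance; see [4] for a survey. For a random defective set of size $n^\theta$, the optimal number of noiseless tests is known with its leading constant [9]. Sharp results also exist when each outcome passes through an independent binary channel [7], [10]. Approximate recovery of *every* defective set leads to list-disjunct matrices [8], [11].

Mazumdar and Mohajer [13] introduced a model in which errors come from the items. A hidden set of $\tau$ *pretenders* stays fixed throughout the experiment, and each pretender behaves as a defective in each test with probability $p$. Their main theorem states that
$$m\ge \frac{3t\ln n}{1-e^{-\epsilon t/(t+p\tau)}} \tag{1}$$
tests suffice to recover all but an $\epsilon$ fraction of the defectives. They single out the regime $p\tau\gg t$, where (1) is about $(3/\epsilon)p\tau\ln n$. They give no converse, and we know of no later improvement for this model.

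We find the exact threshold in that regime, provided $t\gg\ln^2n$, $\tau\ll n/\ln^2n$ and $p$ is bounded away from 1 (Theorem 1). For fixed $\epsilon$ and $p\to0$, the factor $3/\epsilon$ becomes $1/\ln^22\approx2.08$, and $\ln n$ becomes $\ln(n/t)$. We also improve the perfect recovery bound of [13] when $p\tau\gg t\gg1$ and $p$ is bounded away from 1 (Theorem 3). For fixed $\epsilon$ we give order-optimal bounds outside the range of Theorem 1 (Theorem 6).

Several ingredients are known. Our decoder is COMP [6], which discards every item seen in a negative test. Constant column weights give it the constant $1/\ln^22$ in the noiseless problem [3], [11], [14]. Mézard and Toninelli [14] used positive correlation to bound from below the *expected* number of items that escape all negative tests, an idea developed further in [2], [5], [9].

Our converses add two steps. The first shows that $O(\ln^2n)$ well-chosen defectives turn such an expectation bound into a statement that holds with high probability, for any matrix. The second writes a defective as a union of pretenders, in order to bound the information that the tests carry about it.

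### A. Problem Statement

A test matrix consists of pools $A_1,\dots,A_m\subseteq[n]$. Let $a(i)$ be the set of tests containing item $i$, and put $a(T)=\bigcup_{i\in T}a(i)$.

The pretender set $S$ is a uniformly random $\tau$-subset of $[n]$. This is equivalent to a fixed unknown $S$ and a randomly relabelled matrix. Let $\xi_{ij}$, for $i\in[n]$ and $j\in[m]$, be independent Bernoulli$(p)$ variables. Pretender $i$ is *active* in test $j$ if $\xi_{ij}=1$. Write
$$Z(S)=\{j:\ \xi_{ij}=1\text{ for some }i\in A_j\cap S\}.$$

For a defective set $T\subseteq[n]\setminus S$ of size $t$, the set of positive tests is $Y=Z(S)\cup a(T)$. A decoder returns $\hat T=g(Y)$. It *succeeds* if $|T\setminus\hat T|\le\epsilon t$ and $|\hat T\setminus T|\le\epsilon t$, where $0\le\epsilon<1$. A successful output has at most $2t$ items, so in converses we assume $|\hat T|\le2t$. We study two requirements.

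(i) **Uniform recovery:** with probability at least $1-\delta$ over $(S,\xi)$, the decoder succeeds for all $t$-sets $T\subseteq[n]\setminus S$ simultaneously.

(ii) **Average recovery:** the decoder succeeds with probability at least $1-\delta$ when $T$ is a uniformly random $t$-subset of $[n]\setminus S$.

The first implies the second. We use the following notation.

| Symbol | Meaning |
|---|---|
| $K$ | $t+p\tau$ |
| $L_0,\ L_p$ | $\ln(n/t),\ \ln(\tau/t)$ |
| $f_q(x)$ | $-\ln(1-(1-q)e^{-x})$ |
| $\varphi_q(x)$ | $xf_q(x)$ |
| $h$ | binary entropy, in nats |
| $u\ll v$ | $u/v\to0$ as $n\to\infty$ |
| w.h.p. | with probability $1-o(1)$ |

**Remark 1** (The guarantee in [13])**.** *The proof of (1) takes a union bound over pairs of $t$-sets, so it concerns uniform recovery. It compares only sets disjoint from $S$, which in effect discloses $S$ to the decoder. Theorem 1 treats both the disclosed and the hidden case. The distinction matters: for hidden $S$ the threshold grows like $1/(1-p)$, so (1) cannot hold for all $p<1$.*

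## II. Achievability via layered random pools

Define
$$m^*=p\tau\min_{\ln2\le x\le1}\max\left\{\frac{\ln(n/t)}{\varphi_0(x)},\ \frac{\ln(\tau/t)}{\varphi_p(x)}\right\}. \tag{2}$$
The two terms are the costs of ruling out healthy items and pretenders. The variable $x$ is the mean number of active pretenders in a test.

**Theorem 1.** *Let $n\to\infty$, with $p$ and $\epsilon$ bounded away from $1$ and $\epsilon\ln(p\tau/t)\to\infty$. Fix $\gamma\in(0,1)$.*

*(a) There is a matrix with at most $(1+\gamma)m^*$ tests on which COMP achieves uniform recovery with probability $1-o(1)$.*

*(b) Suppose also that $t\gg\ln^2n$ and $\tau\ll n/\ln^2n$. With at most $(1-\gamma)m^*$ tests, every matrix and decoder achieve uniform recovery with probability only $o(1)$.*

*If $S$ is disclosed to the decoder, both parts hold for all $p\in(0,1]$, with $m^*$ replaced by $p\tau\ln(n/t)/\ln^22$ and with $S$ removed from the output of COMP.*

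For fixed $\epsilon>0$, the condition $\epsilon\ln(p\tau/t)\to\infty$ just says $p\tau\gg t$. The maximum of $\varphi_0$ is $\varphi_0(\ln2)=\ln^22$ (Lemma 4), and $f_p(\ln2)=\ln\frac2{1+p}$. Hence
$$m^*=\frac{p\tau\ln(n/t)}{\ln^22}\qquad\text{whenever}\qquad \frac\tau t\le\Big(\frac nt\Big)^{1-\log_2(1+p)}.$$
The same formula holds up to a factor $1+o(1)$ whenever $p\to0$.

The matrix has $d$ layers of $w$ pools, so $m=dw$. Every item independently joins one uniformly random pool in each layer. COMP never discards a defective, so only its false alarms need to be bounded.

**Lemma 2.** *Let $1\le k\le t\le w$, $0<\eta\le1/2$ and $y=(1-p/w)^\tau$. Fix $S$. The probability, over the matrix and $\xi$, that COMP returns more than $2(k-1)$ non-defectives for some $T$ with $|T|\le t$ is at most $P_1+P_2$, where*
$$P_1=\frac{e^{dh(\eta)}}k\Big[n(1-y)^{(1-\eta)d}+\tau\big(1-(1-p)y\big)^{(1-\eta)d}\Big],$$
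$$P_2=\Big(\frac{en}t\Big)^{2t}\Big[2^d\Big(\frac tw\Big)^{\eta d}\Big]^k.$$
*If $S$ is removed from the output, the second term in $P_1$ may be dropped.*

*Proof:* Call a layer *quiet* for $i$ if the pool of $i$ in that layer has no active pretender. This has probability $y$ for $i\notin S$ and at least $(1-p)y$ for $i\in S$, independently across layers. Call $i$ *weak* if it has at most $\eta d$ quiet layers. Since $\binom d{\lfloor\eta d\rfloor}\le e^{dh(\eta)}$, the expected number of weak items is at most $kP_1$. So there are fewer than $k$ weak items, except with probability $P_1$.

Call $i\notin T$ *close to $T$* if it shares a pool with a member of $T$ in more than $\eta d$ layers. Given the pools of $T$, these events are independent over $i$, and each has probability at most $2^d(t/w)^{\eta d}$. There are at most $(en/t)^t$ sets of size at most $t$. By a union bound over $T$ and over $k$-sets of items, every $T$ has fewer than $k$ close items, except with probability $P_2$.

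A non-defective that is neither weak nor close to $T$ has a quiet layer in which it avoids $T$. That test is negative, so COMP discards the item. ∎

*Proof of Thm. 1(a):* Let $x$ attain the minimum in (2), and set
$$w=\Big\lceil\frac{p\tau}x\Big\rceil,\qquad d=\Big\lceil\Big(1+\frac\gamma2\Big)\max\Big\{\frac{L_0}{f_0(x)},\frac{L_p}{f_p(x)}\Big\}\Big\rceil,$$
$$k=\lfloor\epsilon t/2\rfloor+1,\qquad \eta=\big(\epsilon\ln(p\tau/t)\big)^{-1/2}.$$
Then $dw\le(1+\gamma)m^*$ for large $n$, and $2(k-1)\le\epsilon t$. Also $\eta\to0$ and $y=e^{-x}+o(1)$. Both $f_0(x)$ and $f_p(x)$ are bounded away from zero, so for large $n$
$$P_1\le\frac2\epsilon\big(e^{-\gamma L_0/4}+e^{-\gamma L_p/4}\big).$$
This tends to zero, because $L_0\ge L_p\to\infty$ and eventually $\epsilon\ge1/L_p$.

Next, $w\ge p\tau$, $k\ge\epsilon t/2$ and $d\ge L_0$. Therefore
$$\ln P_2\le2t(L_0+1)-\frac{td}2\Big(\frac1\eta-1\Big)\to-\infty.$$
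Averaging over $S$ and the matrix gives a fixed matrix with the required property. If $S$ is disclosed, take $x=\ln2$ and omit the terms involving $f_p$. ∎

The same lemma gives a bound for all $t$ and $\tau$, including perfect recovery.

**Theorem 3.** *Fix $p_0<1$ and $\delta>0$. Let $p\le p_0$, $0\le\epsilon<1$ and $k=\lfloor\epsilon t/2\rfloor+1$. Uniform recovery is possible with*
$$m=O\left(K\ln\frac{en}k+K\cdot\frac tk\cdot\frac{\ln(en/t)}{\ln(2K/t)}\right)$$
*tests, where the implied constant depends only on $p_0$ and $\delta$.*

For $\epsilon=0$, this improves the bound $3tK\ln n$ of [13, Thm. 3] by a factor of order at least $\min\{t,\ln(2K/t)\}$.

*Proof:* Choose $\eta=\eta(p_0)\le1/2$ such that $c=(1-\eta)\ln\frac2{1+p_0}-h(\eta)>0$. Take $w=\lceil2^{1+1/\eta}K\rceil$. Then $y\ge1-p\tau/w\ge1/2$ and $2(t/w)^\eta\le(2K/t)^{-\eta}$. Hence
$$P_1\le\frac{2n}ke^{-cd},\qquad \ln P_2\le2t\ln\frac{en}t-\eta kd\ln\frac{2K}t.$$
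Choosing the least $d$ for which these bounds give $P_1,P_2\le\delta/2$ proves the claim. ∎

## III. Converse via planting

Two lemmas prepare the proof. The first shows that mixing pools of different sizes does not help.

**Lemma 4.** *For any $x_1,\dots,x_m>0$ there is $\bar x\in[\ln2,1]$ such that $\sum_j\varphi_q(x_j)\le m\varphi_q(\bar x)$ for all $q\in[0,1)$. Moreover, $\varphi_0\le\ln^22$.*

*Proof:* Put $v=(1-q)e^{-x}$ and
$$\kappa(v)=-\frac{(1-v)\ln(1-v)}v=1-\sum_{r\ge1}\frac{v^r}{r(r+1)}.$$
Differentiation gives
$$\varphi_q'(x)=\frac v{1-v}\big(\kappa(v)-x\big),\qquad \varphi_q''(x)=\frac v{(1-v)^2}\big(x-2(1-v)\big).$$
Since $\kappa<1$, the function $\varphi_q$ decreases on $[1,\infty)$. The function $x\mapsto\kappa(e^{-x})$ is concave and equals $x$ at $0$ and at $\ln2$. So $\kappa(v)\ge\kappa(e^{-x})\ge x$ on $(0,\ln2]$, and $\varphi_q$ increases there. On $[\ln2,1]$ we have $v\le1/2$, so $\varphi_q$ is concave.

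Now move each $x_j$ to the nearest point of $[\ln2,1]$, let $\bar x$ be the average, and apply Jensen's inequality. The last claim follows from $\varphi_0'(\ln2)=0$. ∎

We use Harris's inequality [12]: under a product measure on $\{0,1\}^N$, increasing events are nonnegatively correlated. Consequently an increasing and a decreasing event are nonpositively correlated. We identify $\omega\in\{0,1\}^N$ with its set of ones. The second lemma combines this inequality with size-biasing, the device behind the planting method (see, e.g., [1]).

**Lemma 5.** *Let $\omega\in\{0,1\}^N$ have independent coordinates. Let $H_1,H_2,\dots$ be finitely many increasing events, all of whose minimal elements have size at most $b$. Let $R(\omega)$ count the events that occur, and suppose $\mu=\mathbb ER>0$. For each $\theta\in(0,1)$ there is a fixed set $F$ of at most $b$ coordinates with*
$$\mathbb P[R(\omega\cup F)\ge\theta\mu]\ge1-\theta.$$

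*Proof:* We have
$$\sum_i\mathbb P[H_i,\ R<\theta\mu]=\mathbb E[R\,;R<\theta\mu]\le\theta\sum_i\mathbb P[H_i].$$
So some $H_i$ of positive probability satisfies $\mathbb P[R\ge\theta\mu\mid H_i]\ge1-\theta$.

Order the minimal elements of $H_i$, and partition $H_i$ according to the first one contained in $\omega$. On some part, with minimal element $F$, the conditional probability of $R\ge\theta\mu$ is still at least $1-\theta$. This part is the intersection of $\{\omega\supseteq F\}$ with a decreasing event in the coordinates outside $F$. The event $\{R(\omega\cup F)\ge\theta\mu\}$ is increasing in those coordinates. By Harris's inequality, dropping the decreasing condition cannot lower its probability. ∎

*Proof of Thm. 1(b):* Fix a decoder and a matrix with $m\le(1-\gamma)m^*$ nonempty pools. Note that $m=O(p\tau\ln n)=o(n/\ln n)$. Set
$$\eta=\gamma/6,\qquad\beta=1-3\eta,\qquad x_j=p\tau|A_j|/n.$$

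*Step 1: Many items are tested too little.* By Lemma 4 and (2), some $q\in\{0,p\}$ satisfies
$$\sum_j\varphi_q(\beta x_j)\le(1-\gamma)p\tau L_q.$$
In the disclosed case this holds with $q=0$, since $\varphi_0\le\ln^22$. Put $e_i=\sum_{j\in a(i)}f_q(\beta x_j)$. Then
$$\frac1n\sum_ie_i=\frac1{\beta p\tau}\sum_j\varphi_q(\beta x_j)\le\Big(1-\frac\gamma2\Big)L_q.$$
By Markov's inequality, at least $\gamma n/4$ items satisfy
$$e_i\le(1-\gamma/4)L_q. \tag{3}$$

*Step 2: A set of candidates.* Call test $j$ *light* if $x_j\le4\ln n$, and *heavy* otherwise. An average item lies in at most $4m\ln n/(p\tau)$ light tests. So for some $\Delta=O(\ln^2n)$, at most $\gamma n/8$ items lie in more than $\Delta$ light tests.

Call a pool *small* if it has fewer than $(6/\eta)\ln n$ items. The small pools contain $o(n)$ items in total. Thus at least $\gamma n/10$ items satisfy (3), lie in at most $\Delta$ light tests, and lie in no small pool.

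Keep each of these items independently with probability $\eta$. By the Chernoff bound, a pool that is not small contains more than $2\eta|A_j|$ kept items with probability at most $e^{-\eta|A_j|/3}\le n^{-2}$. We can therefore fix a set $V$ of such items with
$$|V|=\Omega(n),\qquad |A_j\cap V|\le2\eta|A_j|\quad\text{for every }j.$$

*Step 3: Planting.* Give the items independent uniform labels $U_i\in[0,1]$, and let $S$ consist of the $\tau$ items with the smallest labels. For $i\notin V$, put $s_i=\mathbf 1\{U_i\le(1-\eta)\tau/n\}$. Let $S_1=\{i\notin V:s_i=1\}$ and $Z_1=Z(S_1)$. Then $S_1\subseteq S$ w.h.p., and
$$\mathbb P[j\notin Z_1]\le\exp\Big(-(1-\eta)\frac{p\tau}n|A_j\setminus V|\Big)\le e^{-\beta x_j}.$$
Since $\beta\ge1/2$, w.h.p. every heavy test belongs to $Z_1$.

For $i\in V$, let $H_i$ be the event that each light test $j\in a(i)$ satisfies
$$j\in Z_1\qquad\text{or}\qquad(q=p\text{ and }\xi_{ij}=1). \tag{4}$$
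Condition (4) is increasing in the independent bits $\omega=(s,\xi)$, and it has probability at least $1-(1-q)e^{-\beta x_j}$. Harris's inequality gives $\mathbb P[H_i]\ge e^{-e_i}$. By (3),
$$\mu=\sum_{i\in V}\mathbb P[H_i]=\Omega\big(ne^{-(1-\gamma/4)L_q}\big).$$

At most two bits certify (4), so the minimal elements of $H_i$ have size at most $2\Delta$. Apply Lemma 5 with $\theta=e^{-\gamma L_q/8}$, and let $C$ be the set of items that index the bits in $F$. The set $C$ is deterministic, and $|C|\le2\Delta=o(t)$. Also $\mathbb P[C\cap S\ne\emptyset]\le2\Delta\tau/n\to0$.

Let $B$ be the set of $i\in V\setminus C$ such that every $j\in a(i)$ satisfies
$$j\in Z_1\cup a(C)\qquad\text{or}\qquad(q=p\text{ and }\xi_{ij}=1). \tag{5}$$
Switching on the bits of $F$ adds only tests of $a(C)$ to $Z_1$, and it changes no bit of an item outside $C$. So, when all heavy tests lie in $Z_1$, every $i\in V\setminus C$ with $\omega\cup F\in H_i$ belongs to $B$. Hence w.h.p.
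$$|B|\ge\theta\mu-|C|\gg ne^{-L_q}=\begin{cases}t,&q=0,\\ nt/\tau,&q=p.\end{cases}$$

Let $\mathcal G$ record $\xi$, the labels outside $V$, and the unordered set of labels in $V$. It determines $B$, $S\setminus V$ and $|S\cap V|$. Given $\mathcal G$, the set $S\cap V$ is uniform among the subsets of $V$ of its size, which is $(1+o(1))\tau|V|/n$ w.h.p. So $|S\cap B|$ is hypergeometric, with mean $(1+o(1))|B|\tau/n$ and variance at most its mean. It follows that w.h.p.
$$|B\setminus S|\ge3t,\qquad\text{and, if }q=p,\qquad |S\cap B|\gg t. \tag{6}$$
From now on we work on the event that (6) holds, $S_1\subseteq S$ and $C\cap S=\emptyset$. Put $t'=t-|C|=(1-o(1))t$.

*Step 4: Failure when $q=0$.* By (5), every set $T=C\cup T'$ with $T'\subseteq B\setminus S$ and $|T'|=t'$ gives the same outcome $Z(S)\cup a(C)$. The decoder returns the same $\hat T$ for all these sets, even if it knows $S$. Since $|\hat T|\le2t$, we can choose $T'$ disjoint from $\hat T$. The decoder then misses at least $t'>\epsilon t$ defectives.

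*Step 5: Failure when $q=p$.* Condition on $\mathcal G$ and $S\setminus B$. These determine whether the event of Step 3 holds, and they leave $S\cap B$ uniform among the subsets of $B$ of a known size. Draw a uniform $t'$-subset $T'$ of $B\setminus S$, and put
$$T=C\cup T',\qquad E=(S\cap B)\cup T'.$$
Given also $E$, the set $T'$ is a uniform $t'$-subset of $E$.

By (5), each test of a pretender $i\in S\cap B$ either lies in $Z_1\cup a(C)$ or is made positive by $i$ itself. Therefore
$$Y=Z(S\setminus B)\cup a(C)\cup a(E).$$
Our conditioning thus fixes $Y$, and with it $\hat T$. The conditional mean of $|\hat T\cap T'|$ is at most $2t\cdot t'/|E|$, which is $o(t)$ by (6). Success requires $|\hat T\cap T'|\ge t'-\epsilon t=\Omega(t)$, so it has probability $o(1)$ by Markov's inequality. Uniform recovery includes success on this $T$, which completes the proof. ∎

## IV. Converse via splitting

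The preceding proof needs $t\gg\ln^2n$ and chooses the defectives adversarially. Neither is needed to obtain the correct order.

**Theorem 6.** *Fix $\epsilon,\delta\in(0,1)$. There is a constant $C_0$ such that the following hold whenever $t\ge1$, $n\ge C_0t$, $t+\tau\le n$ and $0<p<1$.*

*(a) If $p\le p_0$ for a fixed $p_0<1$, the optimal number of tests is $\Theta(K\ln(n/t))$ for both uniform and average recovery.*

*(b) If $\tau\ge C_0t$, the optimal number of tests for average recovery is*
$$\Theta\Big(K\ln\frac nt+\frac{p\tau}{1-p}\ln\frac\tau t\Big),$$
*with implied constants independent of $p$.*

The proof uses the fact that a single test says little about the identities of pretenders.

**Lemma 7.** *Let $N$ be a sum of independent Bernoulli variables. Given these variables, let the bit $W$ be $0$ with probability $(1-p)^N$. Then $I(N;W)\le p$.*

*Proof:* Write $y=(1-p)^N=\prod_iy_i$, with independent $y_i\in\{1,1-p\}$. Put $\mu_i=\mathbb Ey_i$ and $\mu=\prod_i\mu_i$. We may assume $0<\mu<1$. We have
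$$\mathbb Ey_i^2=(2-p)\mu_i-(1-p)\le\mu_i\big(p+(1-p)\mu_i\big).$$
For $u,v\in[0,1]$,
$$\big(p+(1-p)u\big)\big(p+(1-p)v\big)\le p+(1-p)uv.$$
Hence $\mathbb Ey^2\le\mu(p+(1-p)\mu)$, that is, $\operatorname{Var}y\le p\mu(1-\mu)$. Relative entropy is at most the $\chi^2$ divergence, so $I(N;W)\le\operatorname{Var}y/(\mu(1-\mu))\le p$. ∎

*Proof of Thm. 6:* The upper bound in (a) follows from Theorem 3. For (b), use the layered matrix with $w=\lceil2K\rceil$. For fixed $S$ and $T$, the expected number of false alarms of COMP is at most $n2^{-d}+\tau(\frac{1+p}2)^d$. This is at most $\delta\epsilon t$ for some $d=O(L_0+L_p/(1-p))$, so Markov's inequality and averaging give a suitable matrix. If $p\ge1/2$, then $K\le3p\tau$. If $p<1/2$, then $L_p/(1-p)\le2L_0$. In both cases $dw$ has the stated order.

For the lower bounds, put $\rho=(1-\epsilon)(1-\delta)$ and $u=t+\tau$. We show that average recovery implies
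$$m\ln2\ge\rho t\ln(n/t)-3t \tag{7}$$
and, when $\tau\ge t$,
$$\frac{(1-p)m}{p\tau}\ge\rho\ln\frac\tau{2t}-\ln2, \tag{8}$$
$$\frac{20m}{p\tau}\ge\rho\ln\frac n{6u}-\ln2. \tag{9}$$
These suffice. If $\tau<t$, then $K\le2t$ and (7) gives $m=\Omega(KL_0)$. Otherwise the sum of (8) and (9) gives $21m/(p\tau)\ge\rho\ln(n/24t)-\ln4$, and together with (7) this again gives $m=\Omega(KL_0)$. The second term in (b) comes from (8).

*Proof of (7).* Let $\ell=\mathbb E|T\setminus\hat T|\le(1-\rho)t$. Describing $T\cap\hat T$ and $T\setminus\hat T$ separately gives
$$H(T\mid\hat T)\le2t\ln2+nh(\ell/n)\le\ell\ln(n/t)+3t.$$
Now use $H(T)\ge t\ln(n/t)$ and $I(T;\hat T)\le m\ln2$.

*A form of Fano's inequality.* List the defectives in random order and let $D$ be the first, so that $\mathbb P[D\in\hat T]\ge\rho$. Let $\mathcal F$ be any side information. Let $D'$ have the same conditional law as $D$ given $\mathcal F$, and be conditionally independent of $Y$. If $\mathbb P[D'\in\hat T]\le\alpha$, then data processing for relative entropy gives
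$$I(D;Y\mid\mathcal F)\ge\rho\ln(1/\alpha)-\ln2. \tag{10}$$

*Proof of (8).* Let $\mathcal F$ consist of the other defectives and the unordered set $S\cup\{D\}$. Then $D$ is uniform on that set, and we may take $\alpha=2t/\tau$.

Let $Q$ be the law that $Y$ would have if all $\tau+1$ members of the set were pretenders. The information in (10) is at most the mean relative entropy of the law of $Y$ given $(D,\mathcal F)$ with respect to $Q$. Both laws are products over tests. A test with $N\ge1$ members of the set contributes only if it contains $D$. Its mean contribution is at most
$$\frac N{\tau+1}\ln\frac1{1-(1-p)^N}\le\frac1\tau\cdot\frac{N(1-p)^N}{1-(1-p)^N}\le\frac{1-p}{p\tau},$$
since $1-(1-p)^N\ge Np(1-p)^{N-1}$. Summing over tests proves (8).

*Proof of (9).* We may assume $u\le n/2$, as the right side is otherwise negative. Let $\Pi=(V_1,\dots,V_u)$ be a uniformly random sequence of disjoint blocks of size $b=\lfloor n/u\rfloor$. Draw one item uniformly and independently from each block. Take the first $t$ as defectives, with $D\in V_1$, and the others as pretenders. This gives $(T,S)$ the correct law.

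Put $r=\lceil2/p\rceil\le3/p$ and $s=\lfloor\tau/(2r)\rfloor$. Using the block indices, form $r$ disjoint groups of $s$ pretenders each. Let $\mathcal F$ consist of $\Pi$, the other defectives, and the identities and activities of the remaining $\tau_0\ge\tau/2$ pretenders.

Given all the drawn items and $Y$, the set $V_1\setminus\{D\}$ is a uniform subset of the $n-u$ other items. Hence
$$\mathbb P[D'\in\hat T]=\frac{\mathbb E|\hat T\cap V_1|}b\le\frac1b+\frac{2t}{n-u}\le\frac{6u}n.$$
By (10), it remains to prove $I(D;Y\mid\mathcal F)\le20m/(p\tau)$.

Let $J$ be the set of tests containing no active revealed pretender. Give $D$ a fictitious Bernoulli$(p)$ activity in test $j$. Among $D$ and the revealed pretenders, each item is equally likely to be the only active one in $A_j$. For $D$ this event has probability $p\,\mathbb P[j\in a(D)\cap J]$. Therefore
$$\mathbb E|a(D)\cap J|\le\frac m{p(\tau_0+1)}\le\frac{2m}{p\tau}. \tag{11}$$

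We now split $D$ into $r$ pretenders. By continuity, some $z\in[1/2,1]$ satisfies $z=1-(1-pz)^r$. Let $\nu$ be the law of $r$ independent Bernoulli$(pz)$ bits conditioned on not all being zero. Each marginal of $\nu$ is Bernoulli$(p)$. Among product measures, the product of the marginals is closest to $\nu$ in relative entropy, so
$$\mathrm{KL}\big(\nu\,\|\,\mathrm{Ber}(p)^r\big)\le\mathrm{KL}\big(\nu\,\|\,\mathrm{Ber}(pz)^r\big)=\ln(1/z)\le\ln2. \tag{12}$$

For each test $j$, draw $(\zeta_{j1},\dots,\zeta_{jr})$ independently from $\nu$. Let $W_l$ be the set of tests made positive by group $l$ together with $D$, where $D$ is treated as a pretender with activities $\zeta_{jl}$. In every test at least one $\zeta_{jl}$ equals 1. So $Y$ is determined by $\mathcal F$ and the sets $W'_l=W_l\cap J$. Comparing with a product reference measure gives
$$I(D;Y\mid\mathcal F)\le\mathbb E\,\mathrm{KL}\Big(P_{W'_1,\dots,W'_r\mid D,\mathcal F}\,\Big\|\,\prod_lP_{W'_l\mid D,\mathcal F}\Big)+\sum_{l=1}^rI(D;W'_l\mid\mathcal F). \tag{13}$$

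Given $(D,\mathcal F)$, the groups are independent. So the product law in the first term is what results from replacing $\nu$ by $\mathrm{Ber}(p)^r$ in the tests of $a(D)\cap J$. By data processing, (11) and (12), the first term is at most $2m\ln2/(p\tau)$.

For the other terms, $I(D;W'_l\mid\mathcal F)\le I(D;W_l\mid\mathcal F)=I(D;W_l\mid\Pi)$. Let $X_0=D,X_1,\dots,X_s$ be the items that contribute to $W_l$. They are independent given $\Pi$. They also play symmetric roles, because the blocks are exchangeable and all of these items act as pretenders in $W_l$. Thus
$$(s+1)\,I(D;W_l\mid\Pi)=\sum_{i=0}^sI(X_i;W_l\mid\Pi)\le I(X_0,\dots,X_s;W_l\mid\Pi)\le mp.$$
The last step uses the conditional independence of the tests given the items, and Lemma 7 for each test. Since $s+1>\tau/(2r)$, the sum in (13) is at most $2r^2mp/\tau\le18m/(p\tau)$. This proves (9). ∎

The leading constant is not determined here when $p\tau=O(t)$, when $t=O(\ln^2n)$, or for average recovery.
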